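# A simple proof of convexity for the robust partially observable Markov decision process

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Osogami (2015) that the robust value function of a partially observable Markov decision process (POMDP) is convex in the belief state whenever the uncertainty sets are convex. The original proof represents the value function by a set of vectors and applies a minimax theorem at every step of an induction. We instead extend the value function to unnormalized beliefs and show that it is subadditive. The inductive step takes one weighted average of two transition laws and relies on no outside result. We also recover the convergence for an infinite horizon and the representation by vectors.

## 1. Introduction

The POMDP describes a decision maker who acts repeatedly on a system whose state is seen only through noisy observations. Its transition and observation probabilities are rarely known exactly. The robust POMDP of Osogami (2015) lets these probabilities range over uncertainty sets and evaluates each action under the least favorable choice.

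When the probabilities are known, the value function is convex in the belief state (Åström, 1969; Smallwood & Sondik, 1973), and many planning algorithms depend on this fact. The main theorem of Osogami (2015) states that the *robust value function* is also convex, provided that the uncertainty sets are convex. The difficulty is that the robust Bellman equation contains a minimization, and a minimum of convex functions need not be convex.

The original proof moves this minimization inside a maximization. It writes the next value function as a maximum over a possibly infinite set of vectors and forms a zero-sum game between those vectors and the transition laws. It then passes to the convex hull of the vectors, applies a minimax theorem, and separates the inner minimization state by state.

Our first contribution is a proof that needs none of these steps. For unnormalized beliefs, convexity follows from the inequality $V(\mathbf{x}+\mathbf{y})\le V(\mathbf{x})+V(\mathbf{y})$. This inequality holds because whatever an adversary can do to the masses $\mathbf{x}$ and $\mathbf{y}$ separately, it can do to their sum with a single transition law. The proof combines two classical ideas: unnormalized beliefs (Åström, 1969) and the splitting argument from games with incomplete information (Aumann & Maschler, 1995; Renault, 2012).

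Our second contribution is to show what has been saved. The identity from which the original proof deduces convexity contains the minimax theorem for matrix games as a special case, so that work is unavoidable on the original route. We also show that neither of the two assumptions used in our proof can be dropped.

Section 2 defines the model and states the results, and Section 3 gives the examples. Section 4 compares our argument with earlier ones. The proofs are in the appendices, and Appendix A contains the entire proof of the main theorem.

## 2. Robust value function

Let $\mathcal{S}$, $\mathcal{A}$, and $\mathcal{Z}$ be nonempty finite sets of states, actions, and observations. Fix a horizon $N<\infty$ and a discount rate $0<\gamma\le 1$. Action $a$ in state $s$ earns the reward $r(s,a)$, and $\mathbf{r}^a$ denotes the column vector $(r(s,a))_{s\in\mathcal{S}}$. For a nonnegative row vector $\mathbf{x}\in\mathbb{R}_+^{\mathcal{S}}$, let $\|\mathbf{x}\|=\sum_s \mathbf{x}(s)$. The set of belief states is $\mathcal{B}=\{\mathbf{b}\in\mathbb{R}_+^{\mathcal{S}}:\|\mathbf{b}\|=1\}$.

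For each $s$ and $a$, the *uncertainty set* $\mathcal{P}_s^a$ is a nonempty set of probability mass functions on $\mathcal{S}\times\mathcal{Z}$. Its elements are the possible joint laws of the next state and the observation. We write $p\in\mathcal{P}^a$ when $p(\cdot,\cdot|s)\in\mathcal{P}_s^a$ for every $s$, so that $\mathcal{P}^a$ is a product over the states. For such a $p$, let $p_z$ be the matrix whose $(s,t)$ entry is $p(t,z|s)$. From belief $\mathbf{b}$, observation $z$ has probability $\|\mathbf{b}p_z\|$ and leads to the belief

$$
\mathbf{b}'_{\mathbf{b},p,z}=\frac{\mathbf{b}p_z}{\|\mathbf{b}p_z\|}. \tag{1}
$$

The robust value function is given by $V_N=0$ and, for $0\le n<N$, the robust Bellman equation

$$
V_n(\mathbf{b})=\max_{a\in\mathcal{A}}\ \inf_{p\in\mathcal{P}^a}\ \sum_{s\in\mathcal{S}}\mathbf{b}(s)\Bigg(r(s,a)+\gamma\sum_{t\in\mathcal{S}}\sum_{z\in\mathcal{Z}}p(t,z|s)\,V_{n+1}(\mathbf{b}'_{\mathbf{b},p,z})\Bigg), \tag{2}
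$$

where observations of probability zero contribute zero. With $\bar r=\max_{s,a}|r(s,a)|$, induction gives $|V_n|\le (N-n)\bar r$, so every infimum is finite.

These are equations (1)–(2) of Osogami (2015), except that we write an infimum for the minimum. The two agree whenever the minimum exists, and the infimum also covers uncertainty sets that are not closed.

The main theorem is the following.

**Theorem 1** (Osogami, 2015, Theorem 1). *Suppose that $\mathcal{P}_s^a$ is convex for all $s\in\mathcal{S}$ and $a\in\mathcal{A}$. Then $V_n$ is convex on $\mathcal{B}$ for every $n\in\{0,\dots,N\}$.*

We prove Theorem 1 in Appendix A. The first step extends $V_n$ homogeneously to $\mathbb{R}_+^{\mathcal{S}}$, which removes the division in (1). The second step takes two masses $\mathbf{x},\mathbf{y}$ and two laws $p,q\in\mathcal{P}^a$, and averages the laws at each state $s$ in the ratio $\mathbf{x}(s):\mathbf{y}(s)$. The resulting law $m$ satisfies $(\mathbf{x}+\mathbf{y})m_z=\mathbf{x}p_z+\mathbf{y}q_z$, so subadditivity passes from $V_{n+1}$ to $V_n$. The proof is unchanged if the rewards and the uncertainty sets depend on $n$.

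For completeness, we also recover the two facts that accompany Theorem 1 in Osogami (2015). Neither is used in its proof. The first concerns the infinite horizon and follows from the usual contraction estimate (Appendix B).

**Theorem 2** (cf. Osogami, 2015, Theorem 2). *If $\gamma<1$, then $V_0$ converges uniformly on $\mathcal{B}$ as $N\to\infty$, with error at most $\gamma^N\bar r/(1-\gamma)$. The limit is convex if every $\mathcal{P}_s^a$ is convex.*

The second is the representation by vectors on which point-based algorithms are built. We derive it from convexity in Appendix C.

**Corollary 3.** *Under the assumption of Theorem 1, for each $n$ there is a nonempty compact set $\Lambda_n\subset\mathbb{R}^{\mathcal{S}}$ such that $V_n(\mathbf{b})=\max_{\alpha\in\Lambda_n}\sum_s\mathbf{b}(s)\,\alpha(s)$ for all $\mathbf{b}\in\mathcal{B}$.*

## 3. Two-step examples

All of our examples have $N=2$, $\gamma=1$, and a single observation, which we omit from the notation. The state space is a disjoint union $\mathcal{K}\cup\mathcal{J}$. A state in $\mathcal{K}$ earns no reward and moves into $\mathcal{J}$, with uncertainty that does not depend on the action. A state $j\in\mathcal{J}$ is absorbing and earns $r(j,a)=M(a,j)$ for a given matrix $M$. For a belief $\mathbf{b}$ supported on $\mathcal{K}$, equation (2) gives

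$$
V_0(\mathbf{b})=\inf_{p}\ \max_{a\in\mathcal{A}}\ \sum_{k\in\mathcal{K}}\sum_{j\in\mathcal{J}}\mathbf{b}(k)\,p(j|k)\,M(a,j). \tag{3}
$$

### 3.1. Role of the minimax theorem

Let $Q_n^a(\mathbf{b})$ be the infimum in (2) for action $a$. The original proof deduces convexity from the identity (Osogami, 2015, equation (26))

$$
Q_n^a(\mathbf{b})=\max_{\alpha_z\in\bar\Lambda_{n+1},\,z\in\mathcal{Z}}\ \sum_{s}\mathbf{b}(s)\min_{p(\cdot,\cdot|s)\in\mathcal{P}_s^a}\Bigg(r(s,a)+\gamma\sum_{t,z}p(t,z|s)\,\alpha_z(t)\Bigg), \tag{4}
$$

where $\bar\Lambda_{n+1}$ is the convex hull of a set of vectors that represents $V_{n+1}$.

Let $\mathcal{K}$ consist of one state, from which every distribution $q$ on $\mathcal{J}$ is allowed. The function $V_1$ is represented by $\{\mathbf{r}^a:a\in\mathcal{A}\}$. By (3), identity (4) at $n=0$ and the belief concentrated on $\mathcal{K}$ reads

$$
\min_{q}\max_{a}\sum_j M(a,j)\,q(j)=\max_{\pi}\min_{q}\sum_{a,j}\pi(a)\,M(a,j)\,q(j),
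$$

where $\pi$ ranges over the distributions on $\mathcal{A}$. This is von Neumann's minimax theorem for the arbitrary matrix $M$. Any proof of (4) therefore proves that theorem as well.

Identity (4) has its own use, since it yields the exact backup in Algorithm 2 of Osogami (2015). It is not part of Theorem 1, and we neither use nor reprove it.

### 3.2. Role of the assumptions

Our proof uses the structure of the uncertainty only to conclude that the averaged law $m$ lies in $\mathcal{P}^a$. This step uses that each $\mathcal{P}_s^a$ is convex and that $\mathcal{P}^a$ is their product. Theorem 1 fails if either property is omitted.

Take $\mathcal{K}=\{1,2,3\}$ and $\mathcal{J}=\mathcal{A}=\{\mathrm{left},\mathrm{right}\}$, and let $M$ be the identity matrix. Then (3) becomes

$$
V_0(\mathbf{b})=\inf_p\max\{\ell,1-\ell\},\qquad\text{where }\ \ell=\sum_{k\in\mathcal{K}}\mathbf{b}(k)\,p(\mathrm{left}|k).
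$$

First, let each $p(\mathrm{left}|k)$ range independently over $\{0,1\}$. This set is a product but is not convex. We have $V_0=1/2$ at each of the three beliefs that are uniform on two states of $\mathcal{K}$, but $V_0=2/3$ at their average.

Second, allow exactly the laws with $\sum_k p(\mathrm{left}|k)=1/2$. This set is convex but is not a product. We have $V_0=1/2$ at each of the three beliefs concentrated on one state of $\mathcal{K}$, but $V_0=5/6$ at their average.

## 4. Related work and conclusion

The model and Theorems 1 and 2 are due to Osogami (2015). Nakao et al. (2021) prove an analogous representation by vectors for distributionally robust POMDPs, again working with the convex hull of the vectors of the next stage. Saghafian (2018) gives conditions for convexity in a related model of ambiguity.

Robust POMDPs can also be viewed as partially observable stochastic games (Bovy et al., 2024; Latha et al., 2026). For finite games in which the adversary is fully informed, Horák et al. (2023, Lemmas 5.4–5.5) show that the payoff guaranteed by a fixed strategy is linear in the belief, so that the value is convex. That argument is short, but it concerns a supremum over strategies. To deduce Theorem 1 from it, one must still identify this supremum with the solution of (2). In the example of Section 3.1, the identification is again the minimax theorem.

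The closest argument to ours is that of Renault (2012, Lemma 2.17), for games in which an informed player controls the transitions. That lemma shows, without a minimax theorem, that the dynamic programming operator maps continuous concave functions to concave functions, and our inductive step follows the same pattern. Its substance lies in a splitting hypothesis (H7), which compares distributions of posterior beliefs in the Choquet order and has to be verified separately for a given model. With unnormalized beliefs, that comparison is replaced by the linear identity (9) below, and no continuity is needed.

The two ingredients of our proof are old. The state-dependent average (8) is the construction used in splitting arguments (Aumann & Maschler, 1995). It amounts to the fact that $\lambda C+\mu C=(\lambda+\mu)C$ for a convex set $C$ and $\lambda,\mu\ge0$ (Rockafellar, 1970, Theorem 3.2). Absorbing the normalization of the Bayes rule into the value function goes back to the proof of convexity for ordinary POMDPs by Åström (1969). What we add is their combination into a direct induction on subadditivity, and we know of no earlier proof of Theorem 1 in this form. It shows that the convexity of the robust value function follows from the definition of a convex set, with no appeal to duality or compactness.

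## A. Proof of Theorem 1

Extend each $V_n$ from $\mathcal{B}$ to $\mathbb{R}_+^{\mathcal{S}}$ by setting $V_n(\mathbf{0})=0$ and $V_n(\mathbf{x})=\|\mathbf{x}\|\,V_n(\mathbf{x}/\|\mathbf{x}\|)$ for $\mathbf{x}\ne\mathbf{0}$. Then

$$
V_n(c\,\mathbf{x})=c\,V_n(\mathbf{x})\qquad\text{for all }c\ge0. \tag{5}
$$

In (2), observation $z$ contributes $\gamma\,\|\mathbf{b}p_z\|\,V_{n+1}(\mathbf{b}'_{\mathbf{b},p,z})=\gamma\,V_{n+1}(\mathbf{b}p_z)$. Hence, for $n<N$,

$$
V_n(\mathbf{x})=\max_{a\in\mathcal{A}}Q_n^a(\mathbf{x}),\qquad\text{where }\ Q_n^a(\mathbf{x})=\inf_{p\in\mathcal{P}^a}\Big(\mathbf{x}\,\mathbf{r}^a+\gamma\sum_{z}V_{n+1}(\mathbf{x}p_z)\Big). \tag{6}
$$

This holds on $\mathcal{B}$ by (2), and therefore on all of $\mathbb{R}_+^{\mathcal{S}}$ by (5).

We show by backward induction on $n$ that

$$
V_n(\mathbf{x}+\mathbf{y})\le V_n(\mathbf{x})+V_n(\mathbf{y})\qquad\text{for all }\mathbf{x},\mathbf{y}\in\mathbb{R}_+^{\mathcal{S}}. \tag{7}
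$$

This is clear for $V_N=0$. Assume it for $V_{n+1}$, and fix $\mathbf{x}$, $\mathbf{y}$, an action $a$, and $p,q\in\mathcal{P}^a$. For each state $s$, define

$$
m(\cdot,\cdot|s)=\frac{\mathbf{x}(s)\,p(\cdot,\cdot|s)+\mathbf{y}(s)\,q(\cdot,\cdot|s)}{\mathbf{x}(s)+\mathbf{y}(s)}, \tag{8}
$$

taking $m(\cdot,\cdot|s)=p(\cdot,\cdot|s)$ if $\mathbf{x}(s)=\mathbf{y}(s)=0$. Each $\mathcal{P}_s^a$ is convex, so $m\in\mathcal{P}^a$. Clearing the denominator in (8) and summing over $s$ gives

$$
(\mathbf{x}+\mathbf{y})\,m_z=\mathbf{x}p_z+\mathbf{y}q_z\qquad\text{for every }z. \tag{9}
$$

Using $m$ in (6) and then applying the induction hypothesis, we obtain

$$
\begin{aligned}
Q_n^a(\mathbf{x}+\mathbf{y})
&\le(\mathbf{x}+\mathbf{y})\,\mathbf{r}^a+\gamma\sum_z V_{n+1}(\mathbf{x}p_z+\mathbf{y}q_z)\\
&\le\Big(\mathbf{x}\,\mathbf{r}^a+\gamma\sum_z V_{n+1}(\mathbf{x}p_z)\Big)+\Big(\mathbf{y}\,\mathbf{r}^a+\gamma\sum_z V_{n+1}(\mathbf{y}q_z)\Big).
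\end{aligned}
$$

Taking the infimum over $p$ and over $q$ yields

$$
Q_n^a(\mathbf{x}+\mathbf{y})\le Q_n^a(\mathbf{x})+Q_n^a(\mathbf{y})\le V_n(\mathbf{x})+V_n(\mathbf{y}),
$$

and maximizing over $a$ gives (7).

Finally, for $\mathbf{b}_1,\mathbf{b}_2\in\mathcal{B}$ and $0\le\lambda\le1$, (7) and (5) give

$$
V_n\big(\lambda\mathbf{b}_1+(1-\lambda)\mathbf{b}_2\big)\le\lambda V_n(\mathbf{b}_1)+(1-\lambda)V_n(\mathbf{b}_2).\qquad\blacksquare
$$

## B. Proof of Theorem 2

Let $U_k$ be the function $V_0$ for horizon $k$, extended as in Appendix A. Then $U_0=0$, and $U_{k+1}$ is obtained from $U_k$ by recursion (6), whose derivation did not use convexity. We claim that

$$
|U_{k+1}(\mathbf{x})-U_k(\mathbf{x})|\le\gamma^k\,\bar r\,\|\mathbf{x}\|\qquad\text{for all }\mathbf{x}\in\mathbb{R}_+^{\mathcal{S}}. \tag{10}
$$

For $k=0$, this says that $|\max_a\mathbf{x}\,\mathbf{r}^a|\le\bar r\|\mathbf{x}\|$. Suppose that (10) holds for $k$. A maximum or an infimum changes by at most the supremum of the changes in its arguments, and $\sum_z\|\mathbf{x}p_z\|=\|\mathbf{x}\|$. Therefore

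$$
|U_{k+2}(\mathbf{x})-U_{k+1}(\mathbf{x})|\le\gamma\sup_{a\in\mathcal{A},\,p\in\mathcal{P}^a}\sum_z|U_{k+1}(\mathbf{x}p_z)-U_k(\mathbf{x}p_z)|\le\gamma^{k+1}\,\bar r\,\|\mathbf{x}\|.
$$

Summing (10) over $k\ge N$ gives uniform convergence on $\mathcal{B}$ with the stated error. If the uncertainty sets are convex, then each $U_k$ is convex on $\mathcal{B}$ by Theorem 1, and so is their limit. $\blacksquare$

## C. Proof of Corollary 3

Adding a constant to all rewards shifts $V_n$ by a constant on $\mathcal{B}$, and this shift can be absorbed into the vectors $\alpha$. We may thus assume that $r\ge0$. Backward induction in (6) then shows that $V_n$ is nondecreasing in each coordinate on $\mathbb{R}_+^{\mathcal{S}}$.

For $\mathbf{x}\in\mathbb{R}^{\mathcal{S}}$, let $f(\mathbf{x})=V_n(\mathbf{x}^+)$, where $\mathbf{x}^+$ is the coordinatewise positive part. Since $(\mathbf{x}+\mathbf{y})^+\le\mathbf{x}^++\mathbf{y}^+$, monotonicity and (7) show that $f$ is subadditive. By (5), $f$ is also positively homogeneous, and hence it is convex.

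Every finite, positively homogeneous, convex function on $\mathbb{R}^{\mathcal{S}}$ equals $\max_{\alpha\in\Lambda}\sum_s\mathbf{x}(s)\,\alpha(s)$ for some nonempty compact convex set $\Lambda$ (Rockafellar, 1970, Corollary 13.2.2). Since $f=V_n$ on $\mathcal{B}$, the corollary follows. $\blacksquare$

## References

Åström, K. J. Optimal control of Markov processes with incomplete state information II: The convexity of the loss function. *Journal of Mathematical Analysis and Applications*, 26(2):403–406, 1969.

Aumann, R. J. and Maschler, M. *Repeated Games with Incomplete Information*. MIT Press, 1995.

Bovy, E. M., Suilen, M., Junges, S., and Jansen, N. Imprecise probabilities meet partial observability: Game semantics for robust POMDPs. In *Proceedings of the 33rd International Joint Conference on Artificial Intelligence*, 2024. arXiv:2405.04941.

Horák, K., Bošanský, B., Kovařík, V., and Kiekintveld, C. Solving zero-sum one-sided partially observable stochastic games. *Artificial Intelligence*, 316:103838, 2023. Numbering as in arXiv:2010.11243.

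Latha, D., Reji, D., Žikelić, Đ., and Krishna, S. Reward objectives for robust (PO)MDPs: A law-preserving equivalence with (partially observable) games. arXiv:2610.26568, 2026.

Nakao, H., Jiang, R., and Shen, S. Distributionally robust partially observable Markov decision process with moment-based ambiguity. *SIAM Journal on Optimization*, 31(1):461–488, 2021.

Osogami, T. Robust partially observable Markov decision process. In *Proceedings of the 32nd International Conference on Machine Learning*, JMLR: W&CP volume 37, 2015.

Renault, J. The value of repeated games with an informed controller. *Mathematics of Operations Research*, 37(1):154–179, 2012. Numbering as in arXiv:0803.3345.

Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Saghafian, S. Ambiguous partially observable Markov decision processes: Structural results and applications. *Journal of Economic Theory*, 178:1–35, 2018.

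Smallwood, R. D. and Sondik, E. J. The optimal control of partially observable Markov processes over a finite horizon. *Operations Research*, 21(5):1071–1088, 1973.
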